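# The cube-root limit of the quantile property in joint quantile regression with bounded densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint quantile regression in a vector-valued RKHS leaves the prescribed fraction of the training sample below each fitted curve. We determine how accurately this quantile property transfers to new data when the kernel, the norm of the estimator and the conditional density of the response are bounded. The margin bound of Sangnier, Fercoq and d'Alché-Buc then gives a deviation of order $n^{-1/4}$. We prove a uniform bound of order $n^{-1/3}$, with no logarithm, and show that exact minimizers attain it on suitable high-dimensional distributions. This happens for the homoscedastic coupling whenever the levels sum to an integer, as for an equal-tailed prediction interval. For bounded responses, independent estimation has a mean deviation of order at most $n^{-1/2}$, even when the model is misspecified. Coupling the levels thus changes the worst-case exponent.

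## 1 Introduction

Given a pair $(X,Y)$ of random variables, an estimator of the conditional $\tau$-quantile of $Y$ should at least lie above $Y$ with probability close to $\tau$. This is called the *quantile property*. Sangnier et al. [14] estimate several quantiles at once and couple them through a matrix-valued kernel in order to discourage curve crossing. A main argument for their method is that it keeps the quantile property, because the intercepts remain free.

That argument concerns the training sample. For new data, [14, Theorem 4.2] gives a uniform bound with an artificial margin, whose form is the same for coupled and independent levels. This paper asks how far that bound can be improved, and whether coupling has a cost that it does not display.

Assuming a bounded kernel, a bounded norm and a bounded conditional density, the contributions are: **i)** a margin-free uniform bound of order $n^{-1/3}$; **ii)** matching lower bounds for exact minimizers with a high-dimensional linear kernel, either with fixed levels that sum to an integer and a misspecified, strongly coupled model, or with $n^{1/3}$ levels, a tailored coupling and a well-specified model; **iii)** for bounded responses, a sharp $n^{-1/2}$ bound on the mean deviation of independent estimation, with no specification assumption; **iv)** the same rate for every coupling, if responses are bounded, the levels are fixed and the excess risk is $O(n^{-1/2})$.

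## 2 Problem definition

### 2.1 Joint quantile regression

Let $0=\tau_0<\tau_1<\dots<\tau_p<\tau_{p+1}=1$, $\boldsymbol\tau=(\tau_1,\dots,\tau_p)$ and $\Delta=\min_m(\tau_{m+1}-\tau_m)$. The pinball loss is $\ell_\tau(r)=\max(\tau r,(\tau-1)r)$, and $\ell_{\boldsymbol\tau}(\boldsymbol r)=\sum_l\ell_{\tau_l}(r_l)$. Let $K$ be a measurable $p\times p$ matrix-valued kernel with a separable RKHS. Given an iid sample $(X_i,Y_i)_{1\le i\le n}$ and a constant $C>0$, the estimator $\hat h=\hat f+\hat b$ of [14] minimizes

$$J_n(f+b)=\frac{\|f\|^2}{2C}+\sum_{i=1}^n\ell_{\boldsymbol\tau}\big(Y_i\mathbb 1-f(X_i)-b\big)\tag{1}$$

over $f$ in the RKHS and $b\in\mathbb R^p$. The function $\hat f$ is unique, and we take for $\hat b_l$ the smallest empirical $\tau_l$-quantile of the residuals $Y_i-\hat f_l(X_i)$. The true and empirical mean losses are denoted $R$ and $\hat R_n$.

A hypothesis $h=f+b$ minimizes (1) if and only if there are vectors $u_i\in[0,1]^p$ such that, with $\alpha_i=\boldsymbol\tau-u_i$,

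$$f=C\sum_iK(\cdot,X_i)\alpha_i,\qquad \frac1n\sum_iu_i=\boldsymbol\tau,\qquad u_{il}=\begin{cases}1&\text{if }Y_i<h_l(X_i),\\0&\text{if }Y_i>h_l(X_i).\end{cases}\tag{2}$$

The kernels used in [14] are $K=kB_\gamma$, where $k$ is a scalar kernel and $B_\gamma=(e^{-\gamma(\tau_l-\tau_{l'})^2})_{l,l'}$. The value $\gamma=0$ gives parallel (homoscedastic) curves, and $B_\infty=I$ gives independent estimation.

### 2.2 Quantile deviation

For a new pair $(X,Y)$, the *deviation* of $h$ at level $j$ is

$$D_j(h)=\mathbb P\big(Y\le h_j(X)\big)-\tau_j .$$

The quantity $D_j(\hat h)$ depends on the sample, and we call $\mathbb ED_j(\hat h)$ the *mean deviation*. Throughout, we assume that

- $K(x,x)_{ll}\le\kappa$ for all $x$ and $l$ (the trace bound of [14] implies this);
- given $X$, the response $Y$ has a density bounded by $L$.

A bound $c$ on the norm enters through the scale-free number

$$\rho=Lc\sqrt\kappa .$$

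The letter $A$ denotes absolute constants and $A_{\boldsymbol\tau}$ denotes constants that depend only on the levels. Their values may change from line to line.

Theorem 4.2 of [14] replaces indicators by ramps of width $\epsilon$, at the cost of a term of order $c\sqrt{\kappa/n}/\epsilon$. Returning to indicators costs a further $L\epsilon$. The best choice of $\epsilon$ therefore gives the rate $(\rho^2/n)^{1/4}$.

### 2.3 Related work

The margin bound originates in the scalar analysis of Takeuchi et al. [16]. Calibration inequalities in the style of [15] control the deviation by the square root of the excess risk, which does not vanish under misspecification.

For linear models of dimension $d$, Duchi [5] proves deviations of order $\sqrt{d\log(n/d)/n}$. Bai et al. [2] identify an asymptotic bias of order $d/n$ in a stylized linear model, and Gibbs et al. [9] correct it using leave-one-out coverage. For scalar RKHSs, Gibbs et al. [8] reduce a coverage error to the probability of interpolation. They bound this probability by stability, obtaining a quantity that grows with $C$. Theorem 5.1 uses the same kind of reduction and holds uniformly in $C$.

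Set-indexed empirical processes with rates slower than $n^{-1/2}$ go back to Dudley [6], and Bartl and Mendelson [3] study uniform Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities. Our uniform bound combines Gaussian perturbation of the hypothesis [10] with PAC-Bayesian chaining [1]. Counting interpolated points as degrees of freedom is due to Li et al. [11], and the link between degrees of freedom and the optimism of the training loss is classical [7]. We know of no earlier lower bound on the effect of coupling on the quantile property.

## 3 Uniform bound

For a level $j$, define

$$Z(c)=\sup_{\|f\|\le c,\ b\in\mathbb R}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{Y_i\le f_j(X_i)+b\}-\mathbb P\big(Y\le f_j(X)+b\big)\Big| .$$

**Theorem 3.1** (Quantile deviation). *For $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$Z(c)\le A\Big(\frac{\rho^2}{n}\Big)^{1/3}+A\sqrt{\frac{\log(2/\delta)}{n}} .$$

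*Every $h=f+b$ such that $\|f\|\le c$ and $b_j$ is an empirical $\tau_j$-quantile of the residuals satisfies $|D_j(h)|\le Z(c)$. Moreover, if $\mathbb E\|\hat f\|^2\le c^2$, then*

$$\mathbb E|D_j(\hat h)|\le A(\rho^2/n)^{1/3}+An^{-1/2}.$$

*Sketch of proof (full derivation in Appendix A.1).* Smooth the indicator by a Gaussian perturbation of $f$ of size $s$. The difference between the scales $s$ and $2s$ has variance of order $s$ and complexity of order $s^{-2}$. The resulting series is dominated by its finest scale. □

The bound is uniform in the intercept and does not require $f$ to be optimal. It thus covers the approximate solutions computed in [14].

## 4 Lower bounds for exact minimizers

### 4.1 Fixed levels

For $0\le m\le p$, define $s_m\in\mathbb R^p$ by $(s_m)_l=\tau_l-\mathbf 1\{l>m\}$. This is the value of $\alpha_i$ for an observation in *band $m$*, that is, above the first $m$ curves and below the others. With $e_l$ the canonical basis of $\mathbb R^p$,

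$$s_l-s_{l-1}=e_l,\qquad\sum_{m=0}^p(\tau_{m+1}-\tau_m)s_m=0.\tag{3}$$

For a positive semi-definite (PSD) matrix $B$, let $\sigma^2=\min_ms_m^\top Bs_m$. When $\sigma$ is small, the observations of one band hardly act on $\hat f$.

**Theorem 4.1** (Lower bound). *There is $A_{\boldsymbol\tau}$ with the following property. Let $B$ be PSD with unit diagonal, let $1\le j\le p$ and $L,c,\kappa>0$, and suppose that*

$$r:=\min\Big\{1,\ \frac{\rho}{\sigma\sqrt n},\ \Big(\frac{\rho^2}{n}\Big)^{1/3}\Big\}\ge\frac{A_{\boldsymbol\tau}}{\sqrt n},$$

*where $\rho/0=\infty$. Let $K(x,x')=\langle x,x'\rangle B$ on the ball of radius $\sqrt\kappa$ in $\mathbb R^{n^4}$. Then there are $C>0$ and a distribution, with conditional density at most $L$ and $0\le Y\le10/(\Delta L)$, such that*

$$\mathbb E\|\hat f\|^2\le c^2\qquad\text{and}\qquad|\mathbb ED_j(\hat h)|\ge r/A_{\boldsymbol\tau}.$$

*Sketch of proof (full derivation in Appendix A.2).* One frequent input fixes the intercepts, and the other inputs are seen only once. Most of their responses lie in the band that attains $\sigma$. A fraction $\epsilon$ lies at distance about $\epsilon$ from curve $j$. The estimator adapts to these few points at a cost of order $n(\sigma^2\epsilon^2+\epsilon^3)$ in squared norm, and the adaptation does not carry over to new inputs. □

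Suppose that $\sum_l\tau_l$ is an integer, as it is for any even number of levels placed symmetrically about $1/2$. Then $\langle\mathbb 1,s_m\rangle=0$ for $m=p-\sum_l\tau_l$. The entries of $\mathbb 1\mathbb 1^\top-B_\gamma$ lie in $[0,\gamma]$, so

$$\sigma^2\le p^2\gamma\quad\text{for }B=B_\gamma.\tag{4}$$

For fixed $\rho$ and small $\gamma$, the lower bound is therefore at least of order $\min\{(\gamma n)^{-1/2},n^{-1/3}\}$. It grows as $\gamma$ is decreased to discourage crossing.

### 4.2 Many levels

The previous example is misspecified. With many levels, the cube root appears even when $Y$ is independent of $X$.

**Proposition 4.2** (Pure noise). *Let $p\ge3$, $\tau_l=l/(p+1)$, $v=(-\frac12,1,-\frac12,0,\dots,0)$ and $K(x,x')=\langle x,x'\rangle vv^\top$. Let $X$ be uniform on the canonical basis of $\mathbb R^{n^4}$, and let $Y$ be uniform on $[0,1]$ and independent of $X$. For $C=\Delta/10$,*

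$$\mathbb E\|\hat f\|^2\le n\Delta^3\qquad\text{and}\qquad\mathbb ED_3(\hat h)\ge\frac{\Delta}{80}-\frac5{\sqrt n}.$$

The proof is in Appendix A.3. With $p=\lceil n^{1/3}\rceil$, one can take $c=L=\kappa=1$, the trace of $K(X,X)$ is $3/2$, and the mean deviation is of order $n^{-1/3}$.

## 5 Root-$n$ regimes

In this section we also assume that $|Y|\le a$, as in [14].

### 5.1 Independent estimation

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the Gram matrix $(k(X_i,X_{i'}))_{i,i'}$, and define the effective dimension

$$d_n=\sum_t\frac{LC\lambda_t}{1+LC\lambda_t}.$$

**Theorem 5.1** (Independent levels). *Let $K=kI$, $|Y|\le a$ and $\mathbb E\|\hat f\|^2\le c^2$. Whatever the value of $C$,*

$$|\mathbb ED_j(\hat h)|\le\frac{8+4\,\mathbb Ed_n}{n}\le A_{\boldsymbol\tau}\frac{\rho+La}{\sqrt n}.$$

*The constant depends only on $\tau_j$.*

*Sketch of proof (full derivation in Appendix A.4).* The mean deviation is at most the expected fraction of interpolated points. Differentiating $\hat f$ with respect to the responses bounds their number in terms of $d_n$. Each observation has a subgradient of size at least $\min(\tau_j,1-\tau_j)$, so a large $d_n$ forces the estimator to overfit. The norm bound limits this overfitting. □

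Coupling can break the last part of this argument, since the subgradients of different levels cancel when $\sigma=0$.

**Corollary 5.2** (Separation). *Suppose that $\sum_l\tau_l$ is an integer and $A_{\boldsymbol\tau}\le\rho\le\sqrt n$. Let $\mathcal W(\gamma)$ be the supremum of $|\mathbb ED_j(\hat h)|$ for $K=kB_\gamma$, over all scalar kernels bounded by $\kappa$, all distributions with conditional density at most $L$ and $|Y|\le10/(\Delta L)$, and all $C$ such that $\mathbb E\|\hat f\|^2\le c^2$. Up to factors depending only on $\boldsymbol\tau$,*

$$\mathcal W(\infty)\asymp\Big(\frac{\rho^2}n\Big)^{1/2},\qquad\mathcal W(\gamma)\asymp\Big(\frac{\rho^2}n\Big)^{1/3}\quad\text{for }0\le\gamma\le\Big(\frac{\rho^2}n\Big)^{1/3}.$$

*Proof.* The upper bounds are Theorems 5.1 and 3.1. The lower bounds follow from Theorem 4.1, using $\sigma^2\le p$ for $B=I$ and (4) otherwise. □

### 5.2 Small excess risk

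Let $\mathcal E=\mathbb ER(\hat h)-R(h^*)$, where $h^*$ is the vector of true conditional quantiles.

**Theorem 5.3** (Arbitrary coupling). *Let $K$ be any kernel as in Section 2, and let $|Y|\le a$. If $\mathbb E\|\hat f\|^2\le c^2$ at the sample sizes $n$ and $n+1$ (with the same $C$), then*

$$|\mathbb ED_j(\hat h)|\le A_{\boldsymbol\tau}\Big(\frac{\rho+La}{\sqrt n}+L\mathcal E\Big).$$

*The term $L\mathcal E$ can be dropped if $h^*=f^*+b^*$ with $\|f^*\|\le c$ and $C\ge c/\sqrt{\kappa n}$.*

*Sketch of proof (full derivation in Appendix A.5).* When the fit is accurate, every band carries mass. By (3), observations in some band could exploit any cheap displacement of the curves. A small optimism therefore implies that a new point barely moves the curves. □

## 6 Conclusion

With a bounded kernel, norm and conditional density, the rate $n^{-1/4}$ obtained from [14] improves to $n^{-1/3}$ and no further, even for exact minimizers. For fixed levels and bounded responses, a mean deviation of larger order than $n^{-1/2}$ requires both coupling and an excess risk of larger order than $n^{-1/2}$.

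We have not determined the exact rate under misspecification for intermediate values of $\gamma$. The same holds for $B_\gamma$ with $\gamma<\infty$ when the levels do not sum to an integer, which includes the five levels in the benchmarks of [14].

## A Detailed proofs

We write $P$ and $P_n$ for the true and empirical means. The DKW inequality [12] states that an empirical distribution function satisfies $\mathbb P(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$. In particular,

$$\mathbb E\|F_n-F\|_\infty^2\le1/n.\tag{5}$$

### A.1 Uniform bound

After rescaling, $L=1$ and $f_j(x)=\langle w,\phi(x)\rangle$ with $\|\phi(x)\|\le1$ and $\|w\|\le\rho$. Since $Z(c)\le1$, we may assume that $0<\rho\le\sqrt n$. Let $\epsilon=(\rho^2/n)^{1/3}$, let $\Phi$ be the standard normal distribution function, and set

$$Z_s=\sup_{\|w\|\le\rho,\ b}\Big|(P_n-P)\,\Phi\Big(\frac{\langle w,\phi(x)\rangle+b-y}{s}\Big)\Big| .$$

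**Step 1: removing the smoothing.** For every real $t$,

$$|\mathbf 1\{t\ge0\}-\Phi(t)|=\Phi(-|t|)\le\Phi(t+1)-\Phi(t-1).$$

Indeed, the inequality holds at $t=0$, and the ratio of its right side to its left side increases with $|t|$ by log-concavity of $\Phi$.

Take $t=(\langle w,\phi(x)\rangle+b-y)/\epsilon$. By the density bound, the right side has $P$-mean at most $2\epsilon$. Its $P_n$-mean is thus at most $2\epsilon+2Z_\epsilon$. Hence

$$Z(c)\le3Z_\epsilon+4\epsilon.\tag{6}$$

To bound $\mathbb EZ_\epsilon$, we may assume that $\phi$ is finite-dimensional. Replacing $\phi$ by a projection $\Pi\phi$ changes $Z_\epsilon$ by at most $(\rho/\epsilon)(P_n+P)\|\phi-\Pi\phi\|$, whose expectation can be made arbitrarily small. Appending a coordinate, which only enlarges the class, we may also assume that $\|\phi(x)\|=1$. Then, for a standard Gaussian vector $g$,

$$\Phi\Big(\frac{\langle w,\phi(x)\rangle+b-y}{s}\Big)=\mathbb E_g\mathbf 1\{y\le\langle w+sg,\phi(x)\rangle+b\}.\tag{7}$$

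**Step 2: two fixed hypotheses.** Fix vectors $z$ and $v$. Put $U=Y-\langle z,\phi(X)\rangle$, $U'=U-\langle v,\phi(X)\rangle$ and

$$\chi_b=\mathbf 1\{U\le b\}-\mathbf 1\{U'\le b\},\qquad V(z,v)=\sup_b|(P_n-P)\chi_b| .$$

The density bound gives $P|\chi_b|\le q(v):=\mathbb E|\langle v,\phi(X)\rangle|$.

The distribution functions of $U$ and $U'$ are continuous. Choose $-\infty=b_0<\dots<b_{2n}=\infty$ so that their sum equals $i/n$ at $b_i$. For $b\in[b_i,b_{i+1}]$, the function $\chi_b$ lies between

$$\mathbf 1\{U\le b_i\}-\mathbf 1\{U'\le b_{i+1}\}\quad\text{and}\quad\mathbf 1\{U\le b_{i+1}\}-\mathbf 1\{U'\le b_i\}.$$

The means of these two functions differ by $1/n$. Each is bounded by $1$ and has second moment at most $q(v)+1/n$.

Using $e^t\le1+t+t^2$ for $|t|\le1$ and summing over these $4n$ functions, we get, for $0<\lambda\le1$,

$$\log\mathbb Ee^{\lambda nV(z,v)}\le l_n+\lambda^2nq(v),\qquad l_n:=2+\log(4n).\tag{8}$$

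**Step 3: consecutive scales.** If $g'$ is an independent copy of $g$, then $sg+\sqrt3sg'$ has the law of $2sg$. By (7),

$$Z_s\le Z_{2s}+\mathbb E_{g'}\sup_{\|w\|\le\rho}\mathbb E_gV(w+sg,\sqrt3sg').$$

We use the entropy inequality $\mathbb E_QG\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^G$ [4], where $Q$ and $Q_0$ are the laws of $w+sg$ and $sg$. Their divergence is at most $\rho^2/(2s^2)$, so for fixed $v$,

$$\lambda n\sup_w\mathbb E_gV(w+sg,v)\le\frac{\rho^2}{2s^2}+\log\mathbb E_ge^{\lambda nV(sg,v)}.$$

Take expectations over the sample, and apply Jensen's inequality and (8). Since $\mathbb E_{g'}q(\sqrt3sg')\le2s$, we obtain

$$\mathbb EZ_s\le\mathbb EZ_{2s}+\frac H\lambda+2\lambda s,\qquad H=\frac1n\Big(\frac{\rho^2}{2s^2}+l_n\Big).$$

The choice $\lambda=\min\{1,\sqrt{H/(2s)}\}$ gives

$$\mathbb EZ_s\le\mathbb EZ_{2s}+A\Big(\frac{\rho}{\sqrt{ns}}+\frac{\rho^2}{ns^2}+\sqrt{\frac{sl_n}n}+\frac{l_n}n\Big).\tag{9}$$

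**Step 4: the coarsest scale.** For $s\ge\rho$, the density $dQ/dQ_0$ has second moment at most $e$ under $Q_0$. By (7) and Cauchy–Schwarz,

$$Z_s^2\le e\,\mathbb E_g\sup_b|(P_n-P)\mathbf 1\{y\le\langle sg,\phi(x)\rangle+b\}|^2 .$$

Thus $\mathbb EZ_s\le\sqrt{e/n}$ by (5).

**Step 5: summation.** Sum (9) over the scales $s=2^i\epsilon<\rho$, $i\ge0$, of which there are at most $1+\log_2n$. The first two terms in the bracket equal $\epsilon$ at $s=\epsilon$ and decrease geometrically. The last term contributes at most $Al_n^2/n\le An^{-1/2}$. The third contributes at most

$$A\sqrt{\rho l_n/n}\le A\rho^{1/2}n^{-3/8}=A\epsilon^{3/4}(n^{-1/2})^{1/4}\le A(\epsilon+n^{-1/2}).$$

With (6), this proves that $\mathbb EZ(c)\le A(\epsilon+n^{-1/2})$.

Changing one observation changes $Z(c)$ by at most $1/n$. The bounded differences inequality [4] then gives $\mathbb P(Z(c)>\mathbb EZ(c)+t)\le e^{-2nt^2}$ and $\operatorname{Var}Z(c)\le1/n$. This proves the first claim.

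If $b_j$ is an empirical quantile, then $P_n(y<h_j(x))\le\tau_j\le P_n(y\le h_j(x))$. Taking left limits in $b$, both outer terms are within $Z(c)$ of $\mathbb P(Y\le h_j(X))$. This proves the second claim.

For the last claim, let $\Omega_0=\{\|\hat f\|\le c\}$ and $\Omega_i=\{2^{i-1}c<\|\hat f\|\le2^ic\}$ for $i\ge1$. Then $\mathbb P(\Omega_i)\le4^{1-i}$, and

$$\mathbb E|D_j(\hat h)|\le\sum_{i\ge0}\Big(\mathbb P(\Omega_i)\,\mathbb EZ(2^ic)+\sqrt{\mathbb P(\Omega_i)/n}\Big)\le A(\epsilon+n^{-1/2}).\qquad\blacksquare$$

### A.2 Lower bound for fixed levels

Rescaling $X$, $Y$ and $C$, we assume that $L=\kappa=1$ and $c=\rho$. The proof uses only (2), so it applies to every minimizer.

We may assume that $(Bs_j)_j\ge1/2$. Otherwise $(Bs_{j-1})_j<-1/2$ by (3). In that case we reflect the response, replace each $\tau_l$ by $1-\tau_l$ and reverse the order of the levels. This preserves $\Delta$ and $\sigma$, changes the sign of the deviation, and turns $-(Bs_{j-1})_j$ into the new value of $(Bs_j)_j$.

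**Construction.** Let $m$ attain the minimum defining $\sigma$. Put

$$\Lambda=\frac{10}\Delta,\qquad q=\frac1{8\Lambda},\qquad\epsilon=\epsilon_0r,\qquad C=12\epsilon,$$

where $\epsilon_0\le1/(24p)$ will depend only on $\boldsymbol\tau$. Define

$$\beta_l=\Lambda\,\frac{\tau_l-q\mathbf 1\{l>m\}}{1-q},\qquad0\le l\le p+1.$$

Then $\beta_0=0$, $\beta_{p+1}=\Lambda$ and $\beta_{l+1}-\beta_l\ge5$. An observation has one of three types. Given the type, $X$ and $Y$ are independent.

| Type | Probability | $X$ | $Y$ is uniform on |
|---|---|---|---|
| 0 | $1-q$ | $0$ | $[0,\Lambda]$ |
| 1 | $q(1-\epsilon)$ | a uniform basis vector | $[\beta_m+2,\beta_m+3]$ |
| 2 | $q\epsilon$ | a uniform basis vector | $[\beta_j+\epsilon,\beta_j+2\epsilon]$ |

All conditional densities are at most $1$.

Let $F(t)=\mathbb P(X=0,Y\le t)$, and let $F_n$ be its empirical version. On $[0,\Lambda]$, the slope of $F$ exceeds $4q$, and $F(\beta_l)=\tau_l-q\mathbf 1\{l>m\}$. With $n_1$ and $n_2$ the numbers of observations of types 1 and 2, set

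$$W=\|F_n-F\|_\infty+\Big|\frac{n_1}n-q(1-\epsilon)\Big|+\Big|\frac{n_2}n-q\epsilon\Big| .$$

Apply (5) to the variable equal to $Y$ on type 0 and to $\Lambda+1$ otherwise. Together with the binomial variances, this gives $\mathbb EW^2\le9/n$.

Let $\Omega$ be the event that the nonzero inputs are distinct. Its complement has probability at most $n^{-2}$. On $\Omega$, (2) gives $\hat h(X_i)=\hat b+CB\alpha_i$ for $X_i\ne0$. At $0$ and at every unseen input, $\hat h=\hat b$.

**Locating the curves.** The second equation in (2) gives

$$\Big|F(\hat b_l)+\frac1n\sum_{X_i\ne0}u_{il}-\tau_l\Big|\le\|F_n-F\|_\infty.\tag{10}$$

Hence $|F(\hat b_l)-F(\beta_l)|\le q+W$.

Work on $\Omega\cap\{W\le q\}$. There $|\hat b_l-\beta_l|\le1/2$. Since $pC\le1/2$, we also have $|\hat h_l(X_i)-\beta_l|\le1$ for all $i$ and $l$. Consequently,

$$\alpha_i=s_m\ \text{ for type 1},\qquad\alpha_i=s_j-u_{ij}e_j\ \text{ for type 2}.\tag{11}$$

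A new input equals a nonzero training input with probability at most $n^{-3}$. So (10) and (11) yield

$$D_j(\hat h)\le\mathbb P(\text{type 2},\,Y\le\hat b_j)-\frac1n\sum_{\text{type 2}}u_{ij}+W-\Big|\frac{n_2}n-q\epsilon\Big|+n^{-3},\tag{12}$$

where the probability is over the new observation.

**The deviation.** Suppose in addition that $W\le q\epsilon$. By (10) and (11), $|F(\hat b_j)-F(\beta_j)|\le q\epsilon+W$. Thus $|\hat b_j-\beta_j|\le\epsilon/2$, and the first term of (12) vanishes.

For an observation of type 2,

$$Y_i-\hat b_j\le\tfrac52\epsilon,\qquad\hat h_j(X_i)-\hat b_j=C\big((Bs_j)_j-u_{ij}\big)\ge12\epsilon\big(\tfrac12-u_{ij}\big).$$

If $u_{ij}<1/4$, then $Y_i<\hat h_j(X_i)$, which forces $u_{ij}=1$. Hence $u_{ij}\ge1/4$, and (12) gives

$$D_j(\hat h)\le-\frac{q\epsilon}4+\frac{2W}q+n^{-3}.\tag{13}$$

Inequality (13) in fact holds on all of $\Omega$. If $q\epsilon<W\le q$, it follows from $D_j(\hat h)\le q\epsilon+W+n^{-3}$, a consequence of (12). If $W>q$, its right side exceeds $1$. Taking expectations,

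$$\mathbb ED_j(\hat h)\le-q\epsilon/4+A_{\boldsymbol\tau}/\sqrt n,\tag{14}$$

with a constant that does not depend on $\epsilon_0$.

**The norm.** On $\Omega$, we have $\|\hat f\|^2=C^2\sum_{X_i\neq0}\alpha_i^\top B\alpha_i\le C^2np^2$. When also $W\le q$, (11) improves this bound to $C^2(n\sigma^2+p^2n_2)$. Off $\Omega$, we have $\|\hat f\|\le Cnp$. Since $\mathbb P(W>q)\le9/(nq^2)$, provided that $n\epsilon\ge1$,

$$\mathbb E\|\hat f\|^2\le A_{\boldsymbol\tau}n(\sigma^2\epsilon^2+\epsilon^3)\le2A_{\boldsymbol\tau}\epsilon_0^2\rho^2 .$$

Choose $\epsilon_0$ so that this is at most $\rho^2$. Then choose the constant in the theorem so large that $n\epsilon\ge1$ and the right side of (14) is at most $-q\epsilon/8$. ∎

### A.3 Lower bound for many levels

Since $\langle v,\boldsymbol\tau\rangle=0$, we have $\langle v,\alpha_i\rangle=-\langle v,u_i\rangle\in[-1,1]$. By (2),

$$\sum_i|\langle v,\alpha_i\rangle|\le\sum_i(u_{i1}+u_{i2}+u_{i3})=6n\Delta .$$

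The event $\Omega$ that the inputs are distinct fails with probability at most $1/(2n^2)$. On $\Omega$, $\|\hat f\|^2=C^2\sum_i\langle v,\alpha_i\rangle^2\le6C^2n\Delta$. In all cases, $\|\hat f\|\le6Cn\Delta$. The norm bound follows.

Work on $\Omega$, where $\hat h(X_i)=\hat b-C\langle v,u_i\rangle v$. Let $F$ and $F_n$ be the true and empirical distribution functions of $Y$, and let $W=\|F_n-F\|_\infty$. Since $|\hat h_l(X_i)-\hat b_l|\le C$, (2) implies

$$F(\hat b_l-C)-W\le\tau_l\le F(\hat b_l+C)+W.\tag{15}$$

Suppose that $W\le C$. Then $|\hat b_l-\tau_l|\le2C$ and $|\hat h_l(X_i)-\tau_l|<\Delta/2$. If $Y_i>\frac52\Delta$, then $u_{i1}=u_{i2}=0$ and $\hat h_3(X_i)=\hat b_3-Cu_{i3}/4$. By (2),

$$u_{i3}=\operatorname{proj}_{[0,1]}\big(4(\hat b_3-Y_i)/C\big).$$

If $Y_i\le\frac52\Delta$, both sides of this formula equal $1$. Averaging over $i$,

$$\tau_3=\frac4C\int_{\hat b_3-C/4}^{\hat b_3}F_n(t)\,dt\le F(\hat b_3)-\frac C8+W .$$

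If $W>C$, then (15) gives $F(\hat b_3)\ge\tau_3-C-W$. In both cases, $D_3(\hat h)\ge C/8-3W-n^{-3}$ on $\Omega$. Off $\Omega$ we have $D_3(\hat h)\ge-1$. Taking expectations and using (5) completes the proof. ∎

### A.4 Independent estimation

We begin with a standard bound, valid for every $K$.

**Lemma A.1** (Optimism). *If $|Y|\le a$ and $\mathbb E\|\hat f\|^2\le c^2$, then for each level $l$,*

$$\mathbb E\,(P-P_n)\,\ell_{\tau_l}\big(y-\hat h_l(x)\big)\le5(c\sqrt\kappa+a)/\sqrt n .$$

*Proof.* Write $h_l(x)=\langle w,\psi(x)\rangle$, where $w=(f,b_l/\sqrt\kappa)$ and $\psi(x)=(K(\cdot,x)e_l,\sqrt\kappa)$. Then $\|\psi(x)\|^2\le2\kappa$.

The contraction inequality of [13] states that, for 1-Lipschitz maps $\varphi_i$, independent uniform signs $\varepsilon_i$ and any function $G$,

$$\mathbb E\sup_w\Big\{G(w)+\sum_i\varepsilon_i\varphi_i(g_i(w))\Big\}\le\mathbb E\sup_w\Big\{G(w)+\sum_i\varepsilon_ig_i(w)\Big\}.$$

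Combined with symmetrization, it gives, for $t>0$,

$$\mathbb E\sup_w\big\{(P-P_n)\ell_{\tau_l}(y-\langle w,\psi\rangle)-2t\|w\|^2\big\}\le2\,\mathbb E\sup_w\Big\{\Big\langle w,\frac1n\sum_i\varepsilon_i\psi(X_i)\Big\rangle-t\|w\|^2\Big\}\le\frac\kappa{tn}.$$

As $\hat b_l$ is one of the residuals, $|\hat b_l|\le a+\sqrt\kappa\|\hat f\|$. Hence $\kappa\,\mathbb E\|\hat w\|^2\le3(c\sqrt\kappa+a)^2$. Optimizing over $t$ gives the constant $2\sqrt6\le5$. □

When $K=kI$, problem (1) separates across the levels. In the rest of this subsection, $J_n$, $\hat f$, $\hat h$ and $\tau$ refer to the scalar problem at level $j$. Put $\phi_i=k(\cdot,X_i)$ and $S=\sum_i\phi_i\otimes\phi_i$. The nonzero eigenvalues of $S$ are those of the Gram matrix.

**Lemma A.2** (Interpolated points). *The number $T$ of indices with $Y_i=\hat h(X_i)$ satisfies $\mathbb E[T\mid X_1,\dots,X_n]\le4+4d_n$.*

*Proof.* Fix the inputs, and view $\hat f$ as a function of $y\in\mathbb R^n$ with values in the span of the $\phi_i$. Let $y$ and $y'$ differ only in coordinate $i$, and let $r$ and $r'$ be the corresponding residual vectors. By monotonicity of subgradients and (2),

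$$0\le\sum_{i'}(\alpha_{i'}-\alpha'_{i'})(r_{i'}-r'_{i'})=(\alpha_i-\alpha_i')(y_i-y_i')-\|\hat f-\hat f'\|^2/C .$$

Thus any selection of $\alpha_i$ is nondecreasing in $y_i$, and it ranges in an interval of length $1$. By Cauchy–Schwarz, $\hat f$ is absolutely continuous in $y_i$. Its derivative $g_i=\partial\hat f/\partial y_i$ satisfies $\|g_i\|^2\le C\,\partial\alpha_i/\partial y_i$ almost everywhere. Integrating against a density bounded by $L$,

$$\mathbb E\|g_i\|^2\le LC.\tag{16}$$

Let $d$ be the number of eigenvalues of $S$ that exceed $1/(LC)$, and let $E$ be the span of the corresponding eigenvectors. Let $\phi_i^\perp$ be the projection of $\phi_i$ onto $E^\perp$.

Fix a nonempty index set $I$ and $i_0\in I$. Where $I$ is the set of interpolated indices, $\hat f(X_{i'})-\hat f(X_{i_0})=y_{i'}-y_{i_0}$ for all $i'\in I$. The partial derivatives of a function vanish almost everywhere on its zero set. So, almost everywhere on this set,

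$$g_i(X_{i'})-g_i(X_{i_0})=\mathbf 1\{i=i'\}\qquad(i,i'\in I\setminus\{i_0\}).$$

These $T-1$ functions $g_i$ are therefore linearly independent. In their span, let $V$ be the subspace of functions that vanish at $X_{i_0}$ and are orthogonal to $E$. Then $\dim V\ge T-d-2$, and each $g\in V$ satisfies

$$g=\sum_{i\in I\setminus\{i_0\}}g(X_i)\,g_i=\sum_{i\in I\setminus\{i_0\}}\langle g,\phi_i^\perp\rangle\,g_i .$$

Take the inner product with $g$ and sum over an orthonormal basis of $V$. This gives

$$T-d-2\le\sum_{i\in I}\|\phi_i^\perp\|\,\|g_i\|\le\frac T2+\frac12\sum_{i=1}^n\|\phi_i^\perp\|^2\|g_i\|^2 ,$$

which also holds when $T=0$. By (16),

$$\mathbb ET\le4+2d+LC\sum_i\|\phi_i^\perp\|^2\le4+2\sum_t\min\{1,LC\lambda_t\}\le4+4d_n.\qquad\square$$

**Lemma A.3** (Effective dimension forces overfitting). *Let $\mu=\min(\tau,1-\tau)$. For every fixed hypothesis $h^0=f^0+b^0$,*

$$\mathbb Ed_n\le\frac2{\mu^2}+\frac{2^{11}L}{\mu^4}\,\mathbb E\big[J_n(h^0)-J_n(\hat h)\big].$$

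*Proof.* Define

$$r_i=Y_i-h^0(X_i),\qquad\eta_i=\tau-\mathbf 1\{r_i<0\},\qquad\xi=\sum_i\eta_i\phi_i-f^0/C,$$

so that $\mu\le|\eta_i|\le1$. Let $M=(S+(LC)^{-1}\mathrm{Id})^{-1}$ and $Q=\langle\xi,M\xi\rangle$. The matrix $H=(\langle\phi_i,M\phi_{i'}\rangle)_{i,i'}$ satisfies $0\preceq H\preceq I$ and has trace $d_n$.

*A lower bound on $\mathbb EQ$.* Draw a second sample, indexed by $n+1,\dots,2n$, and let $\xi'$ be its version of $\xi$. Let $\bar M$ be the version of $M$ built on all $2n$ points, and let $|g|^2=\langle g,\bar Mg\rangle$. The operator $\bar M$ is dominated by the version of $M$ built on either half. Hence $4\,\mathbb EQ\ge\mathbb E|\xi-\xi'|^2$.

Put $\psi_i=\eta_i\phi_i$, so that $\xi-\xi'=\sum_{i\le n}(\psi_i-\psi_{n+i})$. Swapping observations $i$ and $n+i$ leaves $\bar M$ unchanged, so the cross terms have mean zero. By exchangeability,

$$\mathbb E|\xi-\xi'|^2=n\,\mathbb E|\psi_1-\psi_2|^2=\frac{2n}{2n-1}\,\mathbb E\Big[\sum_{i\le2n}|\psi_i|^2-\frac1{2n}\Big|\sum_{i\le2n}\psi_i\Big|^2\Big].$$

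The bracket is nonnegative. Its first term is at least $\mu^2d_{2n}\ge\mu^2d_n$. The subtracted term is at most $1$, because the pooled version of $H$ is dominated by the identity. Therefore

$$\mathbb EQ\ge(\mu^2\,\mathbb Ed_n-1)/4.\tag{17}$$

*A descent direction.* Let $\theta=\mu^2/128$ and $v=(\theta/L)M\xi$. The pinball loss satisfies

$$\ell_\tau(r_i-t)\le\ell_\tau(r_i)-\eta_it+(|t|-|r_i|)_+ .$$

It follows that

$$J_n(h^0)-J_n(\hat h)\ge J_n(h^0)-J_n(h^0+v)\ge\frac{\theta Q}L-\frac{\|v\|^2}{2C}-\sum_i\big(|v(X_i)|-|r_i|\big)_+ .$$

The value $v(X_i)$ depends on $Y_i$ only through the term $\theta H_{ii}\eta_i/L$. Hence

$$\omega_i=|v(X_i)-\theta H_{ii}\eta_i/L|+\theta H_{ii}/L$$

does not depend on $Y_i$, and $|v(X_i)|\le\omega_i\le|v(X_i)|+2\theta H_{ii}/L$. Integrating over $Y_i$ and using $H_{ii}\le1$,

$$\mathbb E\big(|v(X_i)|-|r_i|\big)_+\le L\,\mathbb E\omega_i^2\le2L\,\mathbb Ev(X_i)^2+8\theta^2\,\mathbb EH_{ii}/L .$$

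Moreover, $\|v\|^2/(2C)+2L\sum_iv(X_i)^2\le2L\langle v,M^{-1}v\rangle=2\theta^2Q/L$. Using $\theta-2\theta^2\ge\theta/2$ and (17), we conclude that

$$L\,\mathbb E[J_n(h^0)-J_n(\hat h)]\ge\frac\theta2\,\mathbb EQ-8\theta^2\,\mathbb Ed_n\ge\frac\theta{16}\big(\mu^2\,\mathbb Ed_n-2\big).\qquad\square$$

*Proof of Theorem 5.1.* Let $h^+$ be the estimator fitted after adding the new pair $(X,Y)$ to the sample. By exchangeability and (2),

$$\mathbb P\big(Y<h^+(X)\big)\le\tau\le\mathbb P\big(Y\le h^+(X)\big),\tag{18}$$

where the probabilities are over all $n+1$ observations.

If $Y-h^+(X)$ is nonzero, then $Y-\hat h(X)$ has the same strict sign. Otherwise, some $h'$ on the segment from $h^+$ to $\hat h$ would interpolate $(X,Y)$. Convexity gives $J_n(h')\le J_n(h^+)$, so $J_{n+1}(h')<J_{n+1}(h^+)$, a contradiction.

Thus $\mathbb P(Y\le\hat h(X))$ also lies between the outer terms of (18). By Lemma A.2 at size $n+1$, these terms differ by at most $(4+4\,\mathbb Ed_{n+1})/(n+1)$. Eigenvalue interlacing gives $d_{n+1}\le d_n+1$, and the first inequality follows.

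Now average Lemma A.3 over an independent copy $h^0$ of $\hat h$. The expected penalties cancel, so by Lemma A.1,

$$\mathbb E[J_n(h^0)-J_n(\hat h)]=n\,\mathbb E(P-P_n)\ell_\tau\big(y-\hat h(x)\big)\le5\sqrt n\,(c\sqrt\kappa+a).$$

A density bounded by $L$ on $[-a,a]$ requires $La\ge1/2$, so the terms of order $1/n$ are absorbed. This proves the second inequality. ∎

### A.5 Small excess risk

Condition on the sample and on the new input $X=x$. Let $F$ be the conditional distribution function of $Y$, and let $t=\hat h(x)$. Let $h^y$ be the estimator fitted after adding $(x,y)$. Define

$$G(h)=J_n(h)-J_n(\hat h),\qquad O(y)=\ell_{\boldsymbol\tau}(y\mathbb 1-t)-\ell_{\boldsymbol\tau}(y\mathbb 1-h^y(x)),\qquad\bar O=\int O\,dF .$$

Optimality of $\hat h$ and $h^y$ gives $0\le G(h^y)\le O(y)$ and, for every $h$,

$$\ell_{\boldsymbol\tau}(y\mathbb 1-t)-\ell_{\boldsymbol\tau}(y\mathbb 1-h(x))\le G(h)+O(y).\tag{19}$$

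Let $\nu$ be the conditional probability that $Y-t_j$ and $Y-h^Y_j(x)$ do not have the same strict sign. Inequality (18) holds at level $j$ for every kernel, so $|\mathbb ED_j(\hat h)|\le\mathbb E\nu$.

**Inaccurate fits.** Since $F$ is $L$-Lipschitz, the conditional excess risk at level $l$ satisfies

$$\int_{h_l^*(x)}^{t_l}(F(z)-\tau_l)\,dz\ge\frac{(F(t_l)-\tau_l)^2}{2L}.$$

By Markov's inequality, the event $\max_l|F(t_l)-\tau_l|>\Delta/4$ has probability at most $32L\mathcal E/\Delta^2$.

**Accurate fits.** Outside this event, $t_1<\dots<t_p$, and each of the $p+1$ bands has mass at least $\Delta/2$. Let $\epsilon=\Delta/(8L)$. In each band, the points at distance more than $\epsilon$ from all $t_l$ have mass at least $\Delta/4$. In band $m$, choose such a point $y_m$ with $O(y_m)\le o:=4\bar O/\Delta$.

Fix $m$. Let $v=h^{y_m}(x)-t$ and $\theta=\min\{1,\epsilon/\|v\|_\infty\}$. Apply (19) with $y=y_{m'}$ and $h=\hat h+\theta(h^{y_m}-\hat h)$. Convexity gives $G(h)\le o$, and no residual of $y_{m'}$ changes sign. Hence

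$$z_{m'}:=2o-\theta\langle s_{m'},v\rangle\ge0\qquad(0\le m'\le p).$$

By (3), $\sum_{m'}(\tau_{m'+1}-\tau_{m'})z_{m'}=2o$, so each $z_{m'}$ is at most $\zeta:=2o/\Delta$. Again by (3), $\theta|v_l|=|z_l-z_{l-1}|\le\zeta$ for every $l$.

Suppose that $\zeta<\epsilon$. Then $\theta=1$ and $\|v\|_\infty\le\zeta$. Let $y$ lie in band $m$, at distance more than $\zeta$ from all $t_l$. Replacing $y_m$ by $y$ changes no residual sign of $h^{y_m}$. It therefore preserves the conditions (2) and the empirical quantiles that define the intercepts. Thus $h^y=h^{y_m}$, and $y-h_j^y(x)$ has the strict sign of $y-t_j$. It follows that $\nu\le2pL\zeta$.

If instead $\zeta\ge\epsilon$, then $\nu\le1\le8L\zeta/\Delta$. In both cases, $\nu\le A_{\boldsymbol\tau}L\bar O$.

**Averaging.** Write $h^+=h^Y$. By exchangeability, the inequality $R(h^+)\ge R(h^*)$ and Lemma A.1 at size $n+1$,

$$\mathbb E\bar O=\mathbb ER(\hat h)-\mathbb E\hat R_{n+1}(h^+)\le\mathcal E+5p(c\sqrt\kappa+a)/\sqrt n .$$

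This proves the bound of Theorem 5.3.

Finally, if $h^*=f^*+b^*$, then $J_n(\hat h)\le J_n(h^*)$ and Lemma A.1 give

$$\mathcal E\le\frac{\|f^*\|^2}{2Cn}+\frac{5p(c\sqrt\kappa+a)}{\sqrt n}.$$

When $\|f^*\|\le c$ and $C\ge c/\sqrt{\kappa n}$, this yields $L\mathcal E\le A_{\boldsymbol\tau}(\rho+La)/\sqrt n$. ∎
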